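# Kernel Dependence of Bregman Projected Solutions of Strictly Monotone Quasi-equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bregman projected solution of a quasi-equilibrium problem is defined through the same kernel that is used to compute it. We ask for which problems this kernel can be chosen freely. We consider continuous, strictly monotone problems with compact convex data, no classical solution, and a feasible set of dimension at least three. Let $T(x)$ solve the equilibrium problem with the constraint frozen at $x$, and let $V$ be the set of points that are Bregman projected solutions for some kernel. We prove that either $T(x)=b+cx$ on $V$ for a vector $b$ and a scalar $c$, or, for every finite permutation, some analytic strongly convex kernel makes the Bregman proximal point method move among small disjoint sets according to that permutation. We also obtain two characterizations. The solution is unique for every kernel if and only if $T(x)=b+cx$ on $V$ with $c\le0$; otherwise the number of solutions is unbounded over the kernels. The method converges, for every kernel, to a common limit from all starting points near $T(V)$ if and only if $T$ is constant on $V$. The last condition is the usual common-solution hypothesis of the convergence theory, restricted to $V$.

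*Keywords:* Quasi-equilibrium problem, Bregman projection, Projected solution, Proximal point method, Rigidity

*2020 MSC:* 49J40, 47H10, 65K15, 90C33

## 1. Introduction

We work in $\mathbb R^n$ with its usual scalar product and norm. Let $\mathcal C\subset\mathbb R^n$ be closed and convex, let $\mathcal Q:\mathcal C\rightrightarrows\mathbb R^n$ be a constraint map, and let $\mathcal G$ be a bifunction vanishing on the diagonal. The equilibrium problem $EP(\mathcal G,K)$ of Blum and Oettli [5] asks for $y\in K$ with $\mathcal G(y,u)\ge0$ for all $u\in K$. In the quasi-equilibrium problem $QEP(\mathcal G,\mathcal Q)$ the constraint depends on the unknown: a *classical solution* is a point $x\in\mathcal C$ that solves $EP(\mathcal G,\mathcal Q(x))$.

If $\mathcal Q$ takes values outside $\mathcal C$, there may be no classical solution. This led Aussel et al. [3] and Cotrina and Zúñiga [7] to *projected solutions*, that is, points $x$ that are the Euclidean projection onto $\mathcal C$ of a solution of $EP(\mathcal G,\mathcal Q(x))$. In 2023, Bianchi et al. [4] studied an iteration for computing them and showed that it can oscillate.

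In 2025, Aussel et al. [2] obtained convergence results under two kinds of hypotheses. The first, which follows Nesterov and Scrimali [12], requires $\mathcal G$ to be strongly monotone and of Lipschitz type and $\mathcal Q$ to have a small Lipschitz constant. It gives uniqueness and a linear rate. The second, used for self-maps in [10, 16], requires $S^*:=S^*(\mathcal C)$ to be nonempty, where

$$S^*(X)=\Big\{y\in\bigcap_{x\in X}\mathcal Q(x):\ \mathcal G(y,u)\ge0\ \text{ for all }u\in\bigcup_{x\in X}\mathcal Q(x)\Big\}.\tag{1.1}$$

Recently, Osward, Soe and Vetrivel [13] replaced the Euclidean projection by the Bregman projection of a kernel $\psi$, and gave two proximal point methods for the resulting *Bregman projected solutions*. If $\mathcal G$ is strictly monotone and $S^*\neq\varnothing$, their result [13, Corollary 3.5] gives convergence for every admissible kernel, with a limit independent of the starting point.

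In most Bregman methods the kernel changes the iterates but not the solution set. In [13] it changes both. This raises the question that we study:

*For which problems do uniqueness and convergence hold whatever the kernel, and what can the kernel do to all other problems?*

Two earlier results show that some care is needed. Dey et al. [9] observed that a standard Lipschitz estimate for projections onto moving sets fails for Bregman projections. Bolte and Pauwels [6] built a kernel for which mirror descent does not converge. Both results are particular examples. Here the problem is given and arbitrary, and we seek necessary and sufficient conditions. We know of no earlier result of this kind for projected solutions.

Assume that the data are continuous and compact, that $\mathcal G$ is strictly monotone, that there is no classical solution, and that $\dim\mathcal C\ge3$. Let $T(x)$ be the solution of $EP(\mathcal G,\mathcal Q(x))$, and let $V$ be the set of points that are Bregman projected solutions for at least one kernel. A *homothety* is a map $x\mapsto b+cx$ with *ratio* $c\in\mathbb R$; constant maps are included. We prove the following.

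1. Either $T$ is a homothety on $V$, or the kernel can force the iterates to follow any prescribed finite permutation (Theorem 3.9).
2. The solution is unique for every kernel exactly when $T$ is a homothety on $V$ with ratio $c\le0$. Otherwise there are kernels with arbitrarily many solutions (Theorem 3.10).
3. The method converges for every kernel to a common limit, from all starting points near $T(V)$, exactly when $S^*(V)\ne\varnothing$ (Theorem 3.11).

The third statement is a converse of [13, Corollary 3.5]. When $T$ leaves the affine hull of $\mathcal C$, the hypothesis $S^*\ne\varnothing$ itself is necessary (Corollary 3.12). In contrast, no positive bound on the Lipschitz constant of $\mathcal Q$ gives a result valid for all kernels (Example 4.1). We assume no differentiability of $T$ or of the boundary of $\mathcal C$.

Section 2 collects the definitions and basic facts. Section 3 constructs the kernels and proves the main theorems. Section 4 contains examples, and Section 5 concludes.

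## 2. Preliminaries

Put $\mathcal M=\overline{\operatorname{co}}\,\mathcal Q(\mathcal C)$. The following assumptions are in force from now on.

**(P1)** $\mathcal C$ is nonempty, compact and convex, and $\mathcal M$ is compact.

**(P2)** $\mathcal Q$ has nonempty closed convex values and is M-continuous. That is, its graph is closed, and whenever $x_j\to x$ in $\mathcal C$, every point of $\mathcal Q(x)$ is a limit of points of $\mathcal Q(x_j)$.

**(P3)** $\mathcal G:\mathcal M\times\mathcal M\to\mathbb R$ is continuous, vanishes on the diagonal, and is convex in its second argument.

**(P4)** $\mathcal G$ is strictly monotone: $\mathcal G(y,u)+\mathcal G(u,y)<0$ for $y\neq u$.

We write $B(x,r)$ for the open ball, $\operatorname{ri}\mathcal C$ for the relative interior, and

$$\mathcal N(x)=\{\nu:\langle\nu,z-x\rangle\le0\text{ for all }z\in\mathcal C\}$$

for the normal cone at $x\in\mathcal C$.

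### 2.1. Kernels, distances and projections

**Definition 2.1.** A *kernel* is a strictly convex, continuously differentiable function $\psi$ on an open convex set containing $\mathcal C\cup\mathcal M$. Its Bregman distance is $d_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. The Bregman projection $P^\psi_{\mathcal C}(y)$ is the minimizer of $d_\psi(\cdot,y)$ over $\mathcal C$.

The map $P^\psi_{\mathcal C}$ is continuous and does not change when $\psi$ is multiplied by a positive constant. For $x\in\mathcal C$,

$$x=P^\psi_{\mathcal C}(y)\iff\nabla\psi(y)-\nabla\psi(x)\in\mathcal N(x).\tag{2.1}$$

We also use the three-point identity

$$\langle\nabla\psi(y)-\nabla\psi(x),p-x\rangle=d_\psi(p,x)+d_\psi(x,y)-d_\psi(p,y).\tag{2.2}$$

**Definition 2.2.** A *log-sum-exp kernel* is a function

$$\psi(z)=\alpha\log\sum_j\exp a_j(z)+\frac\eta2\|z\|^2,\qquad z\in\mathbb R^n,$$

where $\alpha,\eta>0$ and the $a_j$ are finitely many affine functions.

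These kernels are real analytic and strongly convex, and they have Lipschitz gradients. In particular, they satisfy conditions (A1)–(A5) of [13].

### 2.2. The solution map and some basic results

**Lemma 2.1.** *Let $\psi$ be a kernel, $x\in\mathcal C$, $y\in\mathcal M$ and $\gamma\ge0$. There is a unique $w=J^\psi_\gamma(x,y)\in\mathcal Q(x)$ such that*

$$\mathcal G(w,u)+\gamma\langle\nabla\psi(w)-\nabla\psi(y),u-w\rangle\ge0\quad\text{for all }u\in\mathcal Q(x).\tag{2.3}$$

*It depends continuously on $(x,y,\gamma)$. Moreover, for $w\in\mathcal Q(x)$, (2.3) is equivalent to*

$$\mathcal G(w,u)+\gamma\big(d_\psi(u,y)-d_\psi(w,y)\big)\ge0\quad\text{for all }u\in\mathcal Q(x).\tag{2.4}$$

*Proof.* By Ky Fan's inequality [11], an equilibrium problem on a nonempty compact convex set is solvable when its bifunction has the properties in (P3). This gives existence. Two solutions $w,w'$ satisfy

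$$\mathcal G(w,w')+\mathcal G(w',w)\ge\gamma\langle\nabla\psi(w)-\nabla\psi(w'),w-w'\rangle\ge0,$$

so $w=w'$ by (P4). If $(x_j,y_j,\gamma_j)\to(x,y,\gamma)$, then (P2) and (P3) show that every cluster point of the corresponding solutions solves (2.3). Continuity follows because $\mathcal M$ is compact.

The left side of (2.4) exceeds that of (2.3) by $\gamma d_\psi(u,w)\ge0$, so (2.3) implies (2.4). For the converse, replace $u$ in (2.4) by $w+t(u-w)$, use the convexity of $\mathcal G(w,\cdot)$, divide by $t$, and let $t\downarrow0$. ∎

Taking $\gamma=0$ gives the continuous *solution map* $T:\mathcal C\to\mathcal M$, which does not depend on $\psi$. We put $D(x)=T(x)-x$. The classical solutions are the zeros of $D$. For nonempty $X\subset\mathcal C$, the set $S^*(X)$ is nonempty if and only if $T$ is constant on $X$.

**Definition 2.3** ([13, Definition 2.8]). A *Bregman projected solution* for the kernel $\psi$ is a fixed point of $P^\psi_{\mathcal C}\circ T$. We denote the set of these points by $S^{Bp}_\psi$.

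By Brouwer's theorem, $S^{Bp}_\psi$ is never empty.

**Definition 2.4.** A point $x\in\mathcal C$ is *visible from* $y$ if $\langle\nu,y-x\rangle>0$ for some $\nu\in\mathcal N(x)$. We put

$$V=\{x\in\mathcal C:\ x\text{ is visible from }T(x)\}.$$

No point is visible from a point of $\mathcal C$. If $y\notin\mathcal C$, then $P^\psi_{\mathcal C}(y)$ is visible from $y$, by (2.1) and the strict monotonicity of $\nabla\psi$.

**Proposition 2.2.** *The union of the sets $S^{Bp}_\psi$ over all kernels consists of $V$ and the classical solutions.*

*Proof.* Classical solutions belong to every $S^{Bp}_\psi$. All other points of $S^{Bp}_\psi$ belong to $V$ by the preceding observation. Conversely, let $x\in V$ and $v=D(x)$, and choose $\nu\in\mathcal N(x)$ with $\langle\nu,v\rangle>0$. The BFGS matrix

$$H=I-\frac{vv^\top}{\|v\|^2}+\frac{\nu\nu^\top}{\langle\nu,v\rangle}$$

is positive definite and satisfies $Hv=\nu$. By (2.1), $x\in S^{Bp}_\psi$ for $\psi(z)=\frac12\langle Hz,z\rangle$. ∎

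## 3. Projected Solutions of $QEP(\mathcal G,\mathcal Q)$ under a Change of Kernel

We fix $\overline\gamma>0$ and an arbitrary sequence $\{\gamma_k\}\subset(0,\overline\gamma]$. The two methods of [13] use (2.3) and (2.4), respectively. By Lemma 2.1 they generate the same iterates, so we treat them as one method. We omit the stopping test.

**Algorithm 3.1** (Bregman proximal point method [13])

- **Step 0:** Choose a kernel $\psi$ and $y^0\in\mathcal M$. Put $k=0$.
- **Step 1:** Compute $x^k=P^\psi_{\mathcal C}(y^k)$.
- **Step 2:** Compute $y^{k+1}=J^\psi_{\gamma_k}(x^k,y^k)$, increase $k$ by one, and return to Step 1.

**Definition 3.1.** Let $x_1,\dots,x_N\in\mathcal C$ be distinct. A permutation $\sigma$ of $\{1,\dots,N\}$ is *realizable* at these points if, for every sufficiently small $\delta>0$, there is a log-sum-exp kernel $\psi$ such that, for every $i$,

$$\big\|P^\psi_{\mathcal C}\big(J^\psi_\gamma(x,y)\big)-x_{\sigma(i)}\big\|<\delta\quad\text{for all }x\in U_i,\ y\in\mathcal M,\ \gamma\in[0,\overline\gamma].\tag{3.1}$$

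Here $U_i=\{x\in\mathcal C:\|x-x_i\|\le\delta\}$, and we always take $\delta$ so small that these sets are disjoint. The problem is *universal at* $\bar x$ if every permutation, of every size, is realizable at points arbitrarily close to $\bar x$.

**Remark 3.1.** Suppose that (3.1) holds.

1. Every run started at a point $y^0\in\mathcal M$ sufficiently close to $T(x_i)$ satisfies $x^k\in U_{\sigma^{k+1}(i)}$ for all $k$.
2. If $i$ has period $q$ under $\sigma$, Brouwer's theorem gives a point of $U_i$ with exact period $q$ under $P^\psi_{\mathcal C}\circ T$.

Thus each fixed point of $\sigma$ gives a Bregman projected solution, and each longer cycle gives a relatively open set of starting points from which the method diverges.

Let $A$ be the affine hull of $\mathcal C$ and let $L=A-A$. We define a set $\Gamma\subset\mathcal C$, its dimension $m$, and a set $V^\circ\subset\Gamma$ in two cases.

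- **Case I: $T(\mathcal C)\subset A$.** This is automatic if $\mathcal C$ has interior points. Let $\Gamma$ be the relative boundary of $\mathcal C$, let $m=\dim\mathcal C-1$, and put
$$V^\circ=\{x\in\Gamma:\ x-tD(x)\in\operatorname{ri}\mathcal C\text{ for some }t>0\}.$$
- **Case II: $T(\mathcal C)\not\subset A$.** Let $\Gamma=\operatorname{ri}\mathcal C$, let $m=\dim\mathcal C$, and put $V^\circ=\{x\in\Gamma:T(x)\notin A\}$.

In both cases $V^\circ$ is open in $\Gamma$ and contained in $V$. We assume $m\ge1$ throughout this section.

### 3.1. Construction of kernels

In this subsection $x_1,\dots,x_N\in\mathcal C$ are distinct, $\sigma$ is a permutation, and

$$y_i=T(x_i),\qquad z_i=x_{\sigma(i)}.$$

We build kernels that project a neighborhood of $y_i$ close to $z_i$. Fitting finitely many observations by an envelope of affine functions is an idea from revealed preference theory, due to Afriat [1]. The recursive choice of weights in Lemma 3.3 is also of his type.

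**Lemma 3.1.** *Let $\phi$ be a maximum of finitely many affine functions. Suppose that, for every $i$, $\phi$ is affine near $y_i$ and $z_i$ is the unique minimizer of $\phi-\langle\nabla\phi(y_i),\cdot\rangle$ over $\mathcal C$. Then $\sigma$ is realizable at $x_1,\dots,x_N$.*

*Proof.* Choose $r>0$ such that $\phi$ is affine on each $B(y_i,3r)$. Let $\delta$ be so small that $T(U_i)\subset B(y_i,r)$ for every $i$. Write $\phi=\max_ja_j$ with $a_j$ affine, and put

$$\psi_\varepsilon=\varepsilon\log\sum_j\exp(a_j/\varepsilon)+\frac\varepsilon2\|\cdot\|^2.$$

As $\varepsilon\downarrow0$, $\psi_\varepsilon\to\phi$ uniformly on bounded sets. When differentiable convex functions converge to a differentiable convex function on an open convex set, their gradients converge uniformly on compact subsets [15, Theorem 25.7]. Hence

$$\psi_\varepsilon(z)-\langle\nabla\psi_\varepsilon(w),z\rangle\longrightarrow\phi(z)-\langle\nabla\phi(y_i),z\rangle$$

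uniformly for $z\in\mathcal C$ and $w\in B(y_i,2r)$. The limit has the unique minimizer $z_i$ on the compact set $\mathcal C$. We can therefore fix $\varepsilon$ such that

$$P^{\psi_\varepsilon}_{\mathcal C}\big(B(y_i,2r)\big)\subset B(z_i,\delta)\quad\text{for every }i.$$

By Lemma 2.1 and compactness, there is $\gamma'>0$ such that $\|J^{\psi_\varepsilon}_\gamma(x,y)-T(x)\|<r$ on $\mathcal C\times\mathcal M$ for $0\le\gamma\le\gamma'$. Since $J^{t\psi}_\gamma=J^\psi_{t\gamma}$, the kernel $(\gamma'/\overline\gamma)\psi_\varepsilon$ satisfies (3.1). ∎

In the next two lemmas we are given vectors

$$\nu_i\in\mathcal N(z_i)\quad\text{with}\quad\langle\nu_i,y_i-z_i\rangle>0.\tag{3.2}$$

**Lemma 3.2.** *Assume (3.2). Suppose that there are affine functions $a_1,\dots,a_N$ such that $a_i>a_j$ at both $y_i$ and $z_i$ whenever $j\ne i$. Then $\sigma$ is realizable at $x_1,\dots,x_N$.*

*Proof.* For small $\eta>0$, the polyhedral convex function

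$$\phi_i(z)=\max\big\{0,\ \eta+\eta\|z-z_i\|_1-\langle\nu_i,z-z_i\rangle\big\}$$

vanishes near $y_i$. Put $\phi=\max_i(Ka_i+\phi_i)$. For large $K$ we have $\phi=Ka_i+\phi_i$ near $y_i$ and near $z_i$. In particular, $\phi=Ka_i$ near $y_i$. For $z\in\mathcal C$,

$$\phi(z)-Ka_i(z)\ge\phi_i(z)\ge\eta+\eta\|z-z_i\|_1,$$

with equality throughout at $z=z_i$. Lemma 3.1 applies. ∎

**Lemma 3.3.** *Assume (3.2). If $\langle\nu_i,y_j-y_i\rangle<0$ whenever $j<i$, then $\sigma$ is realizable at $x_1,\dots,x_N$.*

*Proof.* Take $\alpha>0$ smaller than all the numbers $\langle\nu_i,y_i-z_i\rangle$ and all the numbers $\langle\nu_i,y_i-y_j\rangle$ with $j<i$. For $\lambda_i>0$, the function

$$a_i(z)=\lambda_i\big(\alpha+\langle\nu_i,z-y_i\rangle\big)$$

is positive at $y_i$, negative on $\mathcal C$, and negative at $y_j$ for $j<i$. Choose the $\lambda_i$ successively so large that $a_i(y_i)>a_j(y_i)$ for $j<i$. This inequality also holds for $j>i$, because then $a_j(y_i)<0$.

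Next, put

$$\chi(z)=\max_j\big\{\langle z_j,z\rangle-\tfrac12\|z_j\|^2+\eta\|z-z_j\|_1\big\}.$$

For small $\eta>0$, the maximum at $z=z_i$ is attained by $j=i$. Hence $z_i$ is the unique minimizer of $\chi-\langle z_i,\cdot\rangle$. Define

$$\phi=\max\Big\{\varepsilon\chi,\ \max_i\big(a_i+\varepsilon\langle z_i,\cdot\rangle\big)\Big\}.$$

For small $\varepsilon>0$, we have $\phi=\varepsilon\chi$ on $\mathcal C$ and $\phi=a_i+\varepsilon\langle z_i,\cdot\rangle$ near $y_i$. Thus, on $\mathcal C$,

$$\phi-\langle\nabla\phi(y_i),\cdot\rangle=\varepsilon\big(\chi-\langle z_i,\cdot\rangle\big)-\lambda_i\langle\nu_i,\cdot\rangle.$$

The first term on the right is minimized only at $z_i$, and $z_i$ also maximizes $\langle\nu_i,\cdot\rangle$ over $\mathcal C$. Lemma 3.1 applies. ∎

### 3.2. Local analysis

We first record the restrictions that a homothety imposes on every kernel. Part (ii) is the descent inequality of the difference-of-convex algorithm [14], to which the iteration of $P^\psi_{\mathcal C}\circ T$ reduces in that case.

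**Lemma 3.4.** *Suppose that $T(x)=b+cx$ on a set $X\subset\mathcal C$, and let $\psi$ be any kernel.*

(i) *If $c\le0$, then $X$ contains at most one point of $S^{Bp}_\psi$.*

(ii) *If $c>0$, then $X$ contains no periodic orbit of $P^\psi_{\mathcal C}\circ T$ with more than one point.*

*Proof.* (i) Let $x,x'\in X\cap S^{Bp}_\psi$. Adding the two inequalities given by (2.1), we obtain

$$\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle\le\langle\nabla\psi(T(x))-\nabla\psi(T(x')),x-x'\rangle.$$

The right side is nonpositive, because $T(x)-T(x')=c(x-x')$ and $\nabla\psi$ is monotone. Hence $x=x'$.

(ii) Let $x$ and $x^+=P^\psi_{\mathcal C}(T(x))$ belong to $X$. By (2.1) and convexity,

$$\begin{aligned}\psi(x^+)-\psi(x)+d_\psi(x,x^+)&=\langle\nabla\psi(x^+),x^+-x\rangle\\&\le\langle\nabla\psi(T(x)),x^+-x\rangle\le\frac{\psi(T(x^+))-\psi(T(x))}{c}.\end{aligned}$$

Thus $\psi-c^{-1}\psi\circ T$ decreases strictly unless $x^+=x$. ∎

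Fix $\bar x\in V^\circ$. Write $\bar v=D(\bar x)$, $\Gamma_s=\Gamma\cap B(\bar x,s)$ and $\Lambda(x)=x+\mathbb RD(x)$.

**Lemma 3.5.** *For every sufficiently small $R>0$, the following assertions hold.*

(i) *There are $\kappa>0$ and unit vectors $\nu(x)\in\mathcal N(x)$ such that*

$$\langle\nu(x),T(x')-x''\rangle\ge\kappa\quad\text{for all }x,x',x''\in\Gamma_R.\tag{3.3}$$

(ii) *For $x\in\Gamma_R$, the line $\Lambda(x)$ meets $\Gamma_R$ only at $x$.*

(iii) *There is $r\in(0,R)$ with the following property. For each $v\in\operatorname{co}D(\Gamma_r)$, there is a continuous concave function $g_v$ on $A\cap B(\bar x,r)$, vanishing on $\Gamma_r$, such that $\xi_v(z):=z+g_v(z)v$ always lies in $\Gamma_R$.*

*Proof.* In Case II, let $\nu(x)$ be the normalized component of $\bar v$ orthogonal to $L$, and let $g_v=0$. Then (i) and (iii) hold for small $R$.

In Case I, choose $t_0,\varepsilon>0$ with $A\cap B(\bar x-t_0\bar v,\varepsilon)\subset\mathcal C$. Let $\nu(x)$ be any unit vector in $\mathcal N(x)\cap L$. Then $\langle\nu(x),x-\bar x+t_0\bar v\rangle\ge\varepsilon$, so $t_0\langle\nu(x),\bar v\rangle\ge\varepsilon-R$ on $\Gamma_R$. The continuity of $T$ gives (i).

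For $(z,v)\in A\times L$ near $(\bar x,\bar v)$, the point $z-t_0v$ lies in $\operatorname{ri}\mathcal C$. The ray from this point in direction $v$ meets $\Gamma$ exactly once, at $z+g_v(z)v$, where $g_v(z)=\max\{t:z+tv\in\mathcal C\}$. The intersection point depends continuously on $(z,v)$ and equals $z$ if $z\in\Gamma$. The function $g_v$ is concave because $\mathcal C$ is convex. This gives (iii).

Finally, in either case, let $x'=x+tD(x)\in\Gamma_R$. By (3.3), $t>0$ would contradict $\nu(x)\in\mathcal N(x)$, and $t<0$ would contradict $\nu(x')\in\mathcal N(x')$. This gives (ii). ∎

By (3.3), condition (3.2) holds with $\nu_i=\nu(z_i)$ for any points of $\Gamma_R$ and any permutation. We use this without further mention.

**Lemma 3.6.** *Let $R$ be as in Lemma 3.5.*

(i) *If $x_1,x_2\in\Gamma_R$ and $T(x_1)\ne T(x_2)$, then at least one of the two permutations of $\{1,2\}$ is realizable at $x_1,x_2$.*

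(ii) *If $T(x)=b+cx$ on $\Gamma_R$ with $c>0$, then the identity permutation is realizable at any distinct $x_1,\dots,x_N\in\Gamma_R$.*

*Proof.* (i) Put $y_i=T(x_i)$. Suppose that $[x_1,y_1]$ meets $[x_2,y_2]$ and that $[x_1,y_2]$ meets $[x_2,y_1]$. Then $(x_1,x_2,y_1,y_2)$ has two nonzero affine dependences with coefficients

$$(1-s,\ t-1,\ s,\ -t)\quad\text{and}\quad(1-s',\ t'-1,\ -t',\ s'),\qquad s,t,s',t'\in[0,1].$$

They are proportional, because $x_1,x_2,y_1$ are affinely independent by Lemma 3.5(ii). A positive factor forces $s=t=0$, and so $x_1=x_2$. A negative factor forces $s=t=1$, and so $y_1=y_2$. Both conclusions are false.

Hence, for one permutation $\sigma$, the segments $[x_{\sigma(1)},y_1]$ and $[x_{\sigma(2)},y_2]$ are disjoint. Take an affine function $a_1$ that is positive on the first and negative on the second, and apply Lemma 3.2 with $a_2=-a_1$.

(ii) The lines $\Lambda(x_i)$ are distinct. If $c\ne1$, they pass through $p=b/(1-c)$, and $y_i-p=c(x_i-p)\neq0$. Lemma 3.2 then applies with

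$$a_i(z)=\frac{\langle x_i-p,z-p\rangle}{\|x_i-p\|}.$$

If $c=1$, it applies with $a_i(z)=2\langle\Pi x_i,z\rangle-\|\Pi x_i\|^2$, where $\Pi$ is the orthogonal projection onto $b^\perp$. ∎

The next theorem shows that homotheties are the only obstruction to universality.

**Theorem 3.7.** *Let $m\ge2$ and $\bar x\in V^\circ$. The problem is universal at $\bar x$ if and only if $T$ is not a homothety on any neighborhood of $\bar x$ in $\Gamma$.*

*Proof.* Suppose that $T$ is a homothety on some $\Gamma_R$. Every periodic orbit of $P^\psi_{\mathcal C}\circ T$ close enough to $\bar x$ lies in $\Gamma_R$, whatever the kernel. This is clear in Case II. In Case I it holds because $T(x)\in A\setminus\mathcal C$ near $\bar x$, and only points of $\Gamma$ are visible from $A$. By Lemma 3.4 and Remark 3.1, one of the two permutations of $\{1,2\}$ is not realizable near $\bar x$.

Conversely, suppose that $T$ is not a homothety on any neighborhood of $\bar x$ in $\Gamma$. Fix a permutation $\sigma$ of $\{1,\dots,N\}$, and take $R$ and $r$ as in Lemma 3.5, with $R$ arbitrarily small. We realize $\sigma$ at points of $\Gamma_R$.

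*Step 1: two skew lines suffice.* Suppose that $x'-x$, $D(x)$ and $D(x')$ are linearly independent for some $x,x'\in\Gamma_r$. Choose a linear function $\ell$ with

$$\ell(x)=\ell(x')=:\tau,\qquad\ell(D(x))<0<\ell(D(x')).$$

Since $\dim L\ge2$, a small perturbation preserving these relations ensures that $\ell$ is not identically zero on $L$. Choose $u\in L$ with $\ell(u)=1$, and $v\in[D(x),D(x')]$ with $\ell(v)=0$. For small $|s|$ and $t\in[0,1]$, put

$$\zeta(s,t)=\xi_v\big((1-t)x+tx'+su\big)\in\Gamma_R.$$

Then $\ell(\zeta(s,t))=\tau+s$, $\zeta(0,0)=x$ and $\zeta(0,1)=x'$. By continuity, there is $s_0>0$ such that

$$\ell\big(T(\zeta(s,0))\big)<\tau-s_0\quad\text{and}\quad\ell\big(T(\zeta(s,1))\big)>\tau+s_0\qquad\text{for }|s|\le s_0.$$

Choose distinct $s_1,\dots,s_N\in[-s_0,s_0]$. The intermediate value theorem gives $t_i$ such that the distinct points $x_i=\zeta(s_i,t_i)$ satisfy

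$$\ell(T(x_i))=\tau+s_{\sigma(i)}=\ell(x_{\sigma(i)})=:\tau_i.$$

Put $a_i=2\tau_i\ell-\tau_i^2$. For $j\neq i$ we have $a_i-a_j=(\tau_i-\tau_j)^2>0$ at both $y_i$ and $z_i$. Lemma 3.2 realizes $\sigma$.

*Step 2: otherwise the lines are concurrent or parallel.* We may now assume that the distinct lines $\Lambda(x)$, $x\in\Gamma_r$, are pairwise coplanar. Then they meet pairwise in projective space.

Such a family has a common point or lies in one plane. Indeed, let two of the lines meet at $p$. Every line of the family missing $p$ lies in the plane spanned by these two. If there is such a line, then every line of the family through $p$ meets it, and so lies in that plane as well.

A plane containing all our lines would contain $\Gamma_r+\mathbb R\bar v$. This set contains $z+\mathbb R\bar v$ for every $z\in A$ near $\bar x$, since then $\xi_{\bar v}(z)\in\Gamma_r$. Its affine hull therefore has dimension $m+1\ge3$, so no such plane exists.

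The lines are thus all parallel to $\bar v$, or they all pass through a point $p$. In the second case $p\notin\Gamma_r$ by Lemma 3.5(ii), so $p=\bar x-\bar v/\beta$ for some $\beta\ne0$. In the first case put $\beta=0$. In both cases,

$$T(x)=x+\mu(x)e(x)\quad\text{on }\Gamma_r,\qquad e(x)=\bar v+\beta(x-\bar x)\ne0,\tag{3.4}$$

where $\mu$ is a continuous real function with $\mu(\bar x)=1$. Since $T$ is not a homothety near $\bar x$, there are points $x'\in\Gamma_r$ arbitrarily close to $\bar x$ with $\mu(x')\neq1$.

*Step 3: an estimate along an arc.* Take such a point $x'$, put $u=x'-\bar x$, and consider

$$\zeta(t)=\xi_{\bar v}(\bar x+tu)=\bar x+tu+g(t)\bar v.$$

Here $g$ is concave on an open interval containing $[0,1]$, and $\zeta(0)=\bar x$, $\zeta(1)=x'$. We take $x'$ so close to $\bar x$ that $\zeta([0,1])\subset\Gamma_r$ and

$$\langle\nu(\zeta(s)),e(\zeta(t))\rangle\ge\kappa/2\quad\text{for }s,t\in[0,1].\tag{3.5}$$

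For $I=[t_1,t_2]\subset[0,1]$, put $\operatorname{osc}(I)=g'_-(t_1)-g'_+(t_2)$. Let $s\in I$ and $\nu=\nu(\zeta(s))$. The function $\langle\nu,\zeta(\cdot)\rangle$ is maximal at $s$, and $\langle\nu,\bar v\rangle>0$. Hence $\theta=-\langle\nu,u\rangle/\langle\nu,\bar v\rangle$ is a supergradient of $g$ at $s$. Both $\theta$ and all difference quotients of $g$ on $I$ lie in $[g'_+(t_2),g'_-(t_1)]$. Therefore, for $t,t'\in I$,

$$|\langle\nu,\zeta(t)-\zeta(t')\rangle|=\langle\nu,\bar v\rangle\,|g(t)-g(t')-\theta(t-t')|\le\|\bar v\|\,|I|\operatorname{osc}(I).\tag{3.6}$$

*Step 4: choice of the points.* Let $K$ be a positive integer and $\omega=|\mu(x')-1|>0$. For $j=1,\dots,KN$, take the first time at which $\mu\circ\zeta$ equals $1+j(\mu(x')-1)/(KN)$. These times increase strictly with $j$. Divide them into $K$ blocks of $N$ consecutive times.

The blocks span disjoint compact intervals $I_1,\dots,I_K$. Thus $\sum_l|I_l|\le1$ and $\sum_l\operatorname{osc}(I_l)\le\operatorname{osc}([0,1])$. By the Cauchy–Schwarz inequality, one of these intervals, say $I$, satisfies

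$$|I|\operatorname{osc}(I)\le\operatorname{osc}([0,1])/K^2.$$

Label the $N$ points of the arc belonging to this block as $x_1,\dots,x_N$, in increasing order of $\mu$. By (3.4),

$$y_j-y_i=\big(1+\beta\mu(x_j)\big)(x_j-x_i)+\big(\mu(x_j)-\mu(x_i)\big)e(x_i).$$

For $j<i$ and $\nu_i=\nu(x_{\sigma(i)})$, the estimates (3.5) and (3.6) give

$$\langle\nu_i,y_j-y_i\rangle\le\frac{\Theta}{K^2}-\frac{\kappa\omega}{2KN},$$

where $\Theta=\|\bar v\|\operatorname{osc}([0,1])\max_{[0,1]}|1+\beta\,\mu\circ\zeta|$ does not depend on $K$. The right side is negative for large $K$, and Lemma 3.3 realizes $\sigma$. ∎

### 3.3. Global analysis

The remaining results concern the situation for which projected solutions were introduced.

**Assumption 3.1.** *Either the problem has no classical solution, or Case II holds.*

**Lemma 3.8.** *Suppose that Assumption 3.1 holds and that every point of $V^\circ$ has a neighborhood in $\Gamma$ on which $T$ is a homothety. Then $V^\circ\ne\varnothing$, and there is a single homothety $h$ such that $T=h$ on $V$ and*

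$$V=\{x\in\mathcal C:\ x\text{ is visible from }h(x)\}.$$

*In Case II, $V=\mathcal C$.*

*Proof.* The set $\Gamma$ is locally connected and has no isolated points, and a homothety is determined by its values at two points. Hence each component $X$ of $V^\circ$ is open in $\Gamma$, and $T$ agrees on $\overline X$ with one homothety $h(x)=b+cx$.

In Case II, $V^\circ\ne\varnothing$ by continuity. The set $h(A)$ lies in a translate of $A$ disjoint from $A$. So $X$ is also closed in the connected set $\Gamma$, and $X=\Gamma$. Thus $T=h$ on $\mathcal C$. Every point of $\mathcal C$ is visible from every point outside $A$, and the assertions follow.

In Case I, we identify $A$ with $\mathbb R^{m+1}$ so that $0\in\operatorname{int}\mathcal C$. Let $\rho$ be the gauge of $\mathcal C$. For a continuous map $f:\mathcal C\to A$, define $V_f$ and $V_f^\circ$ like $V$ and $V^\circ$, with $f$ in place of $T$.

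*Step 1: $V_f\subset\overline{V_f^\circ}$.* If $x\in V_f$, then $x\in\Gamma$ and $\langle\nu,f(x)-x\rangle>0$ for some $\nu\in\partial\rho(x)$. The set $\partial\rho(x)$ is the closed convex hull of the limits of gradients $\nabla\rho(x_j)$ at points of differentiability $x_j\to x$ [15, Theorem 25.6]. By homogeneity we may take $x_j\in\Gamma$. For one such sequence, $\langle\nabla\rho(x_j),f(x_j)-x_j\rangle>0$ for large $j$, and then $x_j\in V_f^\circ$.

*Step 2: the components.* Let $X$ and $h$ be as above, and put $e(x)=h(x)-x$. The set $X$ is open and closed in $V_h^\circ$, because $T=h$ on $\overline X$. We claim that

$$e\ne0\text{ on }\operatorname{int}\mathcal C,\qquad\text{and}\qquad e\neq0\text{ on }\mathcal C\text{ if }c\le1.\tag{3.7}$$

Suppose that $e(p)=0$ with $p\in\mathcal C$, so that $e(x)=(c-1)(x-p)$. If $c\le1$, then $V_h=\varnothing$, contrary to $X\subset V_h$. If $c>1$ and $p\in\operatorname{int}\mathcal C$, then $V_h^\circ=\Gamma$ is connected, so $X=\Gamma$. In that case $D(x)=(c-1)(x-p)$ on the whole boundary. Hence $D$ has Brouwer degree one and vanishes somewhere, contrary to Assumption 3.1. This proves (3.7).

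For $z\in\operatorname{int}\mathcal C$, let $E(z)$ be the point where the ray from $z$ in direction $e(z)$ meets $\Gamma$. The map $E$ is continuous. By (3.7) and the identity

$$e\big(z+te(z)\big)=\big(1+(c-1)t\big)e(z),$$

the vector $e(E(z))$ is a positive multiple of $e(z)$. Thus $E(z)\in V_h^\circ$. Conversely, each $x\in V_h^\circ$ equals $E(x-te(x))$ for small $t>0$. So $V_h^\circ=E(\operatorname{int}\mathcal C)$ is connected, and $X=V_h^\circ$. In particular, $X$ contains the point $x=E(0)$, at which $T(x)=\lambda x$ for some $\lambda>1$.

*Step 3: there is exactly one component.* We use the radial retraction, as in the Leray–Schauder alternative, and the standard properties of the Brouwer degree [8, Chapter 1]. Put

$$\pi(y)=\frac y{\max\{1,\rho(y)\}},\qquad F(y)=y-T(\pi(y)).$$

Since $T$ is bounded, the zeros of $F$ form a compact set, and $F$ has degree one on every large ball. By Step 2, each component of $V^\circ$ contains $\pi(y)$ for some zero $y$ of $F$.

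Let $\hat y$ be any zero, and put $\hat x=\pi(\hat y)$ and $\lambda=\rho(\hat y)$. There is no classical solution, so $\lambda>1$. Hence $D(\hat x)=(\lambda-1)\hat x$ and $\hat x\in V^\circ$. Let $b+cx$ be the homothety of its component, so that $b=(\lambda-c)\hat x$. We have $\lambda>c$, since otherwise $e$ would vanish at the interior point $\frac{c-\lambda}{c-1}\hat x$.

On the open set $\{\rho>\max\{1,c\}\}$, consider

$$F_s(y)=\Big(1-\frac{sc}{\rho(y)}\Big)y,\qquad s\in[0,1].$$

Each $F_s$ is injective, because it preserves rays from the origin and $\rho(F_s(y))=\rho(y)-sc$. Thus, near $\hat y$, the maps $F_s-F_s(\hat y)$ form a homotopy from $y\mapsto y-\hat y$ to $F$, and each has $\hat y$ as its only zero.

Every zero of $F$ is therefore isolated and has local degree one. By additivity, $F$ has exactly one zero, so $V^\circ$ has exactly one component. Consequently $V^\circ=V_h^\circ$. By Step 1, $T=h$ on both $V$ and $V_h$, and so $V=V_h$. ∎

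**Theorem 3.9.** *Let $m\ge2$ and suppose that Assumption 3.1 holds. Then exactly one of the following is true.*

(i) *$T$ is a homothety on $V$.*

(ii) *The problem is universal at some point of $V^\circ$.*

*Proof.* If (ii) fails, Theorem 3.7 and Lemma 3.8 give (i). If (i) holds, Theorem 3.7 excludes (ii), since $V^\circ\subset V$ is open in $\Gamma$. ∎

#### 3.3.1. Uniqueness for every kernel

**Theorem 3.10.** *Let $m\ge2$ and suppose that Assumption 3.1 holds. The following are equivalent.*

(i) *For every kernel, there is exactly one Bregman projected solution.*

(ii) *The number of Bregman projected solutions has a finite upper bound valid for all log-sum-exp kernels.*

(iii) *There are $b\in\mathbb R^n$ and $c\le0$ such that $T(x)=b+cx$ on $V$.*

*Proof.* Clearly (i) implies (ii).

Assume (ii). By Remark 3.1, identity permutations of large size are not realizable. Theorem 3.7 and Lemma 3.8 show that $T$ is a homothety on $V$ and that $V^\circ\ne\varnothing$. Lemma 3.6(ii) excludes a positive ratio. This gives (iii).

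Assume (iii). Every Bregman projected solution lies in $V$, by Proposition 2.2 in Case I and by Lemma 3.8 in Case II. Lemma 3.4(i) now gives (i). ∎

**Remark 3.2.** If a classical solution exists, Proposition 2.2 already settles the question. Uniqueness then holds for every kernel if and only if there is just one classical solution and $V=\varnothing$.

#### 3.3.2. Convergence for every kernel

The next theorem needs only $m\ge1$. Its sufficiency part localizes the Fejér argument of [13]; the main point is necessity.

**Theorem 3.11.** *Let $m\geq1$ and suppose that Assumption 3.1 holds. The following are equivalent.*

(i) *$S^*(V)\neq\varnothing$.*

(ii) *For every kernel, there is a neighborhood of $T(V)$ in $\mathcal M$ such that, for all $y^0$ in it, the sequences $\{x^k\}$ of Algorithm 3.1 converge to one and the same Bregman projected solution.*

(iii) *For every log-sum-exp kernel, the sequences $\{x^k\}$ with $y^0\in T(V)$ converge to a common limit.*

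*Proof.* Assume (i), so that $T\equiv p$ on $V$ for some $p$. By Lemma 3.8, $V$ is nonempty and consists of all points visible from $p$. In particular, $p\notin\mathcal C$. Given a kernel $\psi$, consider the following neighborhood of $p$ in $\mathcal M$:

$$W=\Big\{y\in\mathcal M:\ d_\psi(p,y)<\min_{x\in\mathcal C}d_\psi(p,x)\Big\}.$$

Let $y^k\in W$. By (2.2),

$$\langle\nabla\psi(y^k)-\nabla\psi(x^k),p-x^k\rangle>0.$$

So $x^k$ is visible from $p$ by (2.1), and $T(x^k)=p$. This means that $p\in\mathcal Q(x^k)$, and it implies $\mathcal G(p,y^{k+1})\ge0$.

Put $\theta(w)=-\mathcal G(w,p)-\mathcal G(p,w)$. This function is continuous, vanishes at $p$, and is positive elsewhere. Taking $u=p$ in (2.3) and using (2.2), we obtain

$$d_\psi(p,y^{k+1})\le d_\psi(p,y^k)-\theta(y^{k+1})/\overline\gamma.\tag{3.8}$$

Hence a run started in $W$ stays in $W$, and $\theta(y^k)\to0$. By compactness, $y^k\to p$, and so $x^k\to P^\psi_{\mathcal C}(p)$. By continuity, $T$ takes the value $p$ at this limit, which is therefore a Bregman projected solution. This proves (ii), and (ii) implies (iii).

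Assume (iii). Let $\bar x\in V^\circ$, and let $R$ be as in Lemma 3.5. Suppose that $T(x_1)\ne T(x_2)$ for some $x_1,x_2\in\Gamma_R$. These points belong to $V$ by (3.3). Lemma 3.6(i) and Remark 3.1 give a log-sum-exp kernel for which the runs started at $T(x_1)$ and $T(x_2)$ have, at every step, one projected iterate in $U_1$ and the other in $U_2$. These sets are compact and disjoint, which contradicts (iii).

Thus $T$ is locally constant on $V^\circ$. By Lemma 3.8 it is constant on $V$, which is (i). ∎

**Corollary 3.12.** *Suppose that $\dim\mathcal C\ge1$ and $T(\mathcal C)\not\subset\operatorname{aff}\mathcal C$. Then $S^*\ne\varnothing$ if and only if, for every kernel, the sequence $\{x^k\}$ converges to a limit independent of $y^0\in\mathcal M$.*

*Proof.* The convergence property implies that $T$ is constant on $V$, by Theorem 3.11. Lemma 3.8 then gives $V=\mathcal C$. Conversely, if $T\equiv p$ on $\mathcal C$, then (3.8) holds for every starting point. ∎

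## 4. Examples

Every continuous map $f:\mathcal C\to\mathbb R^n$ is the solution map of a strongly monotone problem with a moving box. Take

$$\mathcal Q(x)=f(x)+[0,1]^n,\qquad\mathcal G(y,u)=\langle y+a,u-y\rangle,\tag{4.1}$$

where $a\in\mathbb R^n$ is chosen so that $f+a$ has nonnegative coordinates on $\mathcal C$. Then (P1)–(P4) hold and $T=f$. All the examples below are of this form.

**Example 4.1** (an arbitrarily small Lipschitz constant does not suffice). Let $\mathcal C=[0,1]^3$, $a=0$, $\gamma_k\equiv1$ and

$$T(x)=\big(\tfrac12+\varepsilon x_1,\ \tfrac12,\ 2\big),\qquad0<\varepsilon<\tfrac12.$$

For the Euclidean kernel, the unique projected solution is $\big(\frac1{2(1-\varepsilon)},\frac12,1\big)$. Algorithm 3.1 reads $y^{k+1}=P_{\mathcal Q(P_{\mathcal C}(y^k))}(y^k/2)$, with Euclidean projections. This map is a contraction with factor at most $\frac12+\varepsilon$, so the method converges linearly from every starting point.

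Here $V$ is the top face of the cube, and $V^\circ$ contains its relative interior. The map $T$ is not a homothety on any open part of this face. By Theorem 3.7, for every such $\varepsilon$, a single log-sum-exp kernel produces as many solutions as we wish, together with cycles of any prescribed finite list of lengths.

The bifunction is strongly monotone relative to this kernel, in the sense of [13, Definition 2.5]. Scaling the kernel down preserves (3.1) and makes the modulus as large as we like. So the hypothesis $S^*\ne\varnothing$ in [13] cannot be replaced by a large modulus together with a small Lipschitz constant.

The kernels involved must be ill-conditioned when $\varepsilon$ is small. Indeed, if $\alpha I\preceq\nabla^2\psi\preceq\alpha'I$, then (2.1) shows that $P^\psi_{\mathcal C}$ is Lipschitz with constant $\alpha'/\alpha$. Nonuniqueness therefore requires $\alpha'/\alpha\ge1/\varepsilon$.

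**Example 4.2** (the three kinds of homothety). Let $\mathcal C=[-1,1]^2\times\{0\}$ and $T(x)=cx+(0,0,1)$. This is Case II with $m=2$.

- If $c=0$, then $S^*\ne\varnothing$, and the method converges for every kernel and every starting point.
- If $c>0$, the number of solutions is unbounded over the kernels, but $P^\psi_{\mathcal C}\circ T$ never has a nontrivial periodic orbit.
- If $c<0$, the solution is unique for every kernel. By Lemma 3.6(i), some kernel nevertheless makes the iterates alternate forever between two disjoint compact sets.

For $c=-1$, the last behavior is the kind of Euclidean oscillation observed in [4]. With a suitable kernel it occurs however small $|c|$ is.

**Example 4.3** (the restriction to $V$ is needed). Let $\mathcal C=[0,1]^3$ and $T(x)=(\frac12,\frac12,3-x_3)$. Then $V$ is the top face, and $T$ is constant on it. Theorems 3.10 and 3.11 give uniqueness and local convergence for every kernel, although $S^*=\varnothing$.

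**Example 4.4** (the condition $m\ge2$ is needed). Let $\mathcal C=[0,1]^2$ or $\mathcal C=[0,1]\times\{1\}$, so that $m=1$. Let $T(x)=(\varphi(x_1),2)$, where $\varphi:[0,1]\to(0,1)$ is continuous, decreasing, and affine on no interval. Then $V=[0,1]\times\{1\}$.

If $(t,1)\in S^{Bp}_\psi$, then by (2.1) $t$ solves the variational inequality on $[0,1]$ for the function

$$t\mapsto\partial_1\psi(t,1)-\partial_1\psi(\varphi(t),2).$$

This function is strictly increasing. The solution is therefore unique for every kernel, although $T$ is not a homothety on any open part of $V$. Hence Theorems 3.7, 3.9 and 3.10 fail for $m=1$ in both cases.

## 5. Conclusion

We determined when the kernel in the definition of a Bregman projected solution can be chosen freely, for strictly monotone problems with continuous compact data. Under Assumption 3.1 and $m\ge2$, the solution map is either a homothety on $V$, or analytic strongly convex kernels can impose any finite permutation on the proximal iterates. Uniqueness for every kernel corresponds to a nonpositive ratio. Convergence to a common limit for every kernel, from starting points near $T(V)$, corresponds to ratio zero, that is, to $S^*(V)\ne\varnothing$. A convergence theorem that gives a common limit without this hypothesis must therefore restrict the kernel, or let the regularization parameters depend on it.

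Our results do not describe a particular kernel such as the entropy. For instance, all separable kernels give the same projection onto a box. It would be interesting to find the corresponding classification for separable kernels on other feasible sets, and for merely monotone bifunctions, whose solution maps are set-valued.
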